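\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Convergent Periodic Methods Are Huber-Tight after a Warm-Up:\\
Exact Long-Horizon Rates for Positive Cyclic Steps and Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exact worst case of a first-order method is often a one-dimensional Huber
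function. We show that for periodic methods, after a warm-up, this follows
from convergence alone. Consider a fixed-step method with periodic
coefficients and exponentially fading memory, subject to two sign conditions
that hold for gradient descent with positive steps and for the heavy-ball
method. Assume that its gradients tend to zero, from every initial state, on
every \(L\)-smooth convex function that is bounded below on a Hilbert space.
We prove that, after a fixed number of initial steps of size \(1/L\), its
worst-case objective gap at every sufficiently large horizon is exactly
\(LR^2/(4S+2)\). Here \(R\) is the initial distance to a minimizer and \(S\) is
the total normalized stepsize. If a fixed number of such steps is also
appended, the terminal inequality of \(s\)-composability holds and both
standard gradient-norm rates equal their Huber lower bounds. Without added
steps, last-iterate bounds of the same orders hold. The thresholds depend only
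on the method; they come from compactness arguments and are not explicit.
\end{abstract}

\section{Introduction}

Performance estimation \cite{DT,THG} computes the worst case of a given
first-order method at a given horizon. One example keeps appearing in the
answers: a Huber function, on which the method sees the same gradient at every
iterate. If the method moves by \(S/L\) times that gradient in total, the
example produces the objective gap
\begin{equation}
 \frac{LR^2}{4S+2}                                   \label{eq:huber}
\end{equation}
from initial distance \(R\). We call a method \emph{Huber-tight} at a horizon
if \eqref{eq:huber} is its exact worst case over \(L\)-smooth convex functions.

For constant steps, the range of Huber-tightness was conjectured by Drori and
Teboulle \cite{DT} and established by Kim \cite{Kim}; see \cite{RGP} for the
gradient norm. Grimmer, Shu, and Wang \cite{GSW} and Zhang and Jiang \cite{ZJ}
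built Huber-tight schedules by recursive composition, extending the silver
schedule of \cite{AP}. Zhao \cite{Zhao} proved that balanced constant steps
satisfy the stronger terminal inequality of \(s\)-composability. Each proof
uses multipliers or a recursion designed for one family, and Zhao asks whether
the building blocks of such certificates can be found systematically. Behind
this lies a more basic question: which methods are Huber-tight?

Little is known even for methods that repeat a fixed rule. Grimmer
\cite{Grimmer} obtained \(O(1/n)\) bounds for particular cycles of long steps,
with a separate certificate for each cycle. For the heavy-ball method,
\(O(1/n)\) bounds are known in a classical parameter range for averaged
iterates \cite{GFJ}, and for the last iterate on coercive functions
\cite{Sun}. The closest exact result we know is \cite{TPE}, which obtains
Huber-tight bounds after a warm-up for specific periodic extrapolation rules
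and for gradient steps below \(2/L\).

We prove one theorem for all convergent periodic methods.

\begin{theorem}[Main result, informal]
Consider a periodic method with exponentially fading memory that satisfies the
sign conditions \eqref{eq:sign}. Suppose its gradients tend to zero, from every
initial state, on every \(L\)-smooth convex function that is bounded below on a
Hilbert space. Then, after a fixed number of steps of size \(1/L\), the method
is Huber-tight at every sufficiently large horizon.
\end{theorem}

The hypothesis contains no rate, Lyapunov function, or stability margin. The
conclusion is an equality at finite horizons, with no lower-order term. The
warm-up cannot be omitted in general (Appendix~\ref{app:examples}).

\paragraph{Proof idea.}
Exactness is decided by trajectories whose gradients are nearly constant. On
them, a general method obeys the energy inequality of gradient descent up to an
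error of order \(t\,\delta_t\) at time \(t\), where \(\delta_t\) measures the
change in the gradient. We show that this change must be paid for by a lasting
decrease in the squared gradient norm. Such a decrease earns
\(t^2\delta_t\) in the energy inequality, which absorbs the error once \(t\) is
large.

To prove the decrease, we subtract the nearly constant gradient and magnify
what remains. The limit is a trajectory of the same method, except for one
scalar defect per iterate. Interpolation inequalities between distant times
force the defect to vanish. What is left would give a run that does not
converge.

One step of the argument averages a trajectory over time shifts. This device is
known from the lossless S-procedure of Megretski and Treil \cite{MT}. Related
ideas underlie the exactness theorem for Zames--Falb multipliers in \cite{KS}
and the analysis of heavy-ball cycles in \cite{GTD}. Those results concern
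stability or cycling and do not determine finite-horizon worst cases.

\paragraph{Contributions.}
For every convergent periodic method, as defined in Section~\ref{sec:problem},
we obtain:
\begin{enumerate}[(i)]
\item the exact objective-gap rate at all large horizons, after a warm-up of
fixed length;
\item the terminal inequality of \(s\)-composability and both exact
gradient-norm rates, when a cool-down of fixed length is added as well;
\item last-iterate bounds of the same orders for the unmodified method.
\end{enumerate}
For gradient descent with positive cyclic steps, we also show that convergence
is equivalent to a finite-horizon Lyapunov inequality and is an open condition.

\paragraph{Organization.}
Section~\ref{sec:problem} states the theorem and reduces it to two dissipation
inequalities. Section~\ref{sec:tilted} introduces the limiting trajectories, and
Section~\ref{sec:dissipation} uses them to prove those inequalities.
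Section~\ref{sec:consequences} gives applications. The appendix contains the
local estimates and two boundary examples.

\section{Problem statement and reduction}
\label{sec:problem}

Dividing \(f\) by \(L\) reduces everything to \(L=1\). Let \(\F\) be the class of
convex \(1\)-smooth functions on real Hilbert spaces. A \emph{unit step} is the
map \(x\mapsto x-\nabla f(x)\).

\begin{definition}[Periodic method]
A periodic method is a real array \(H=(H_{tj})\), indexed by integers
\(j\le t\), such that for some \(p\ge1\), \(\rho\in(0,1)\), and \(C\),
\[
 H_{t+p,j+p}=H_{tj},\qquad |H_{tj}|\le C\rho^{t-j},
\]
and such that, with \(h_t=\sum_{j=0}^tH_{tj}\),
\begin{equation}
 \inf_{t\ge0}h_t>0,\qquad
 \sum_{t=j}^{l}H_{tj}\ge0\quad\text{for all }j\le l.      \label{eq:sign}
\end{equation}
A \emph{run} on \(f\in\F\) is a sequence
\[
 x_{t+1}=x_t-\sum_{j\le t}H_{tj}g_j\qquad(t\ge0),
\]
where \(g_j=\nabla f(x_j)\) for \(j\ge0\), and the initial memory
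\((g_j)_{j<0}\) is any bounded sequence. The run is \emph{from rest} if that
memory is zero. The total stepsize after \(n\) steps from rest is
\(\tau_n=\sum_{t<n}h_t\).
\end{definition}

The conditions \eqref{eq:sign} hold whenever \(H_{tj}\ge0\) and \(H_{tt}>0\).
Gradient descent with positive cyclic steps is the diagonal case, and the
heavy-ball method has \(H_{tj}=\alpha\beta^{t-j}\).

\begin{definition}[Convergence]
A periodic method is \emph{convergent} if \(\norm{g_t}\to0\) in every run on
every \(f\in\F\) that is bounded below.
\end{definition}

Write \(f_\star=\inf f\). When \(f\) has a minimizer \(x_\star\), put
\[
 \Phi_S(x)=\norm{x-x_\star}^2+2S\bigl(f(x)-f_\star\bigr)
           +S(S+1)\norm{\nabla f(x)}^2 .
\]
For a schedule with stepsize sum \(S\) that maps \(y\) to \(x\), the terminal
inequality in the definition of \(s\)-composability \cite{GSW,Zhao}, with rate
\(\eta=1/(1+S)\), is \(\Phi_S(x)\le\norm{y-x_\star}^2\).

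\begin{theorem}[Exact rates from convergence]
\label{thm:main}
Let \(H\) be a convergent periodic method. There are constants \(m_0,n_0,C\),
depending only on \(H\), with the following properties. Let \(n\ge n_0\) and
\(m,m'\ge m_0\). Let \(f\in\F\) have a minimizer \(x_\star\), let \(y\) be any
point, and put \(R=\norm{y-x_\star}\).
\begin{enumerate}[(a)]
\item If \(x\) is obtained from \(y\) by \(m\) unit steps and then \(n\) steps of
\(H\) from rest, then, with \(S=m+\tau_n\),
\[
 f(x)-f_\star\le\frac{R^2}{4S+2}.
\]
\item If \(x\) is obtained by appending \(m'\) further unit steps, then, with
\(S=m+\tau_n+m'\),
\[
 \Phi_S(x)\le R^2,\qquad
 \norm{\nabla f(x)}\le\frac{R}{S+1},\qquad
 \frac12\norm{\nabla f(x)}^2\le\frac{f(y)-f_\star}{2S+1}.
\]
\item If \(x\) is obtained from \(y\) by \(n\) steps of \(H\) from rest and nothing
else, then
\[
 f(x)-f_\star\le\frac{CR^2}{n},\qquad
 \norm{\nabla f(x)}\le\frac{CR}{n},\qquad
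 \norm{\nabla f(x)}^2\le\frac{C\,(f(y)-f_\star)}{n}.
\]
\end{enumerate}
Each inequality in (a) and (b) is attained by a one-dimensional Huber function.
The last inequalities in (b) and (c) require only \(f_\star>-\infty\).
\end{theorem}

Below, \(c\) and \(C\) denote positive constants that depend only on \(H\), unless
a further dependence is indicated. Their values may change between formulas.

\subsection{Interpolation and unit steps}

Write \(f_i=f(x_i)\). Any two points of a function in \(\F\) satisfy
\begin{equation}
 f_i\ge f_j+\ip{g_j}{x_i-x_j}+\tfrac12\norm{g_i-g_j}^2.   \label{eq:interp}
\end{equation}
We need the converse, due to \cite{THG}, for infinite families and with a lower
bound on the function.

\begin{lemma}[Interpolation]
\label{lem:interp}
Suppose a family of triples \((x_j,g_j,f_j)\) satisfies \eqref{eq:interp} for all
pairs, and \(f_j-\frac12\norm{g_j}^2\ge b\) for all \(j\). Then some \(f\in\F\)
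with \(f\ge b\) has \(f(x_j)=f_j\) and \(\nabla f(x_j)=g_j\) for all \(j\).
\end{lemma}

\begin{proof}
Put \(y_j=x_j-g_j\) and \(\psi_j=f_j-\frac12\norm{g_j}^2\). Then
\eqref{eq:interp} reads \(\psi_i\ge\psi_j+\ip{g_j}{y_i-y_j}\). Hence the closed
convex function
\(\psi(y)=\max\{b,\sup_j(\psi_j+\ip{g_j}{y-y_j})\}\) has \(\psi(y_j)=\psi_j\) and
\(g_j\in\partial\psi(y_j)\). Its Moreau envelope is the required \(f\).
\end{proof}

The next lemma is a form of the standard potential argument for unit steps; see
\cite{TB}.

\begin{lemma}[Unit steps]
\label{lem:unit}
Let \(y_0,\dots,y_m\) be produced by unit steps, and put
\(q_k=\norm{\nabla f(y_k)}^2\). Then
\begin{equation}
 f(y_k)-f(y_{k+1})\ge\tfrac12(q_k+q_{k+1}),\qquad q_{k+1}\le q_k.
                                                     \label{eq:unit1}
\end{equation}
If \(x_\star=0\) and \(f_\star=0\), then for every \(T\ge0\),
\begin{equation}
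 \Phi_{T+m}(y_m)\le\norm{y_0}^2+2Tf(y_0)+T(T+1)q_m.       \label{eq:unit2}
\end{equation}
\end{lemma}

\begin{proof}
The two instances of \eqref{eq:interp} for consecutive points give
\(\frac12(q_k+q_{k+1})\le f(y_k)-f(y_{k+1})\le q_k\), which is \eqref{eq:unit1}.
The instance at \(x_\star\) gives
\(\norm{y_{k+1}}^2\le\norm{y_k}^2-2f(y_k)\). So
\(\norm{y_k}^2+2(T+k)f(y_k)\) decreases by at least \(2(T+k+1)q_m\) at step
\(k\). These coefficients sum to \((T+m)(T+m+1)-T(T+1)\).
\end{proof}

\subsection{The dissipation inequalities that suffice}

Fix \(\theta\in(\rho,1)\). For a run \(x_0,\dots,x_n\) from rest, define
\[
 a_t=\norm{g_t}^2,\qquad
 \delta_t=\norm{g_{t+1}-g_t}^2+|a_{t+1}-a_t|\quad(0\le t<n),
\]
with \(\delta_t=0\) for all other \(t\). The variation after time \(s\) and the
variation near time \(s\) are
\[
 D_s=\sum_{t\ge s}\delta_t,\qquad B_s=\sum_t\theta^{|t-s|}\delta_t.
\]
The following estimates do not use convergence. They are proved in
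Appendix~\ref{app:local}.

\begin{lemma}[Local estimates]
\label{lem:local}
In every run from rest,
\begin{align}
 \sum_{j=0}^t\rho^{t-j}\,|\ip{g_t}{g_j}-a_t|&\le CB_t,     \label{eq:L1}\\
 f_{t+1}-f_t&\le-h_ta_t+CB_t,                              \label{eq:L2}\\
 \sum_{t\ge s}B_t&\le C(D_s+B_s).                          \label{eq:L3}
\end{align}
If \(K\le n\) and \(v\) is a convex combination of \(g_{n-K},\dots,g_n\), then for
every \(x\),
\begin{equation}
 f(x)\ge f_n+\ip{v}{x-x_n}+\tfrac12\norm{\nabla f(x)-v}^2-C_KB_n,
                                                           \label{eq:L4}
\end{equation}
where \(C_K\) depends only on \(H\) and \(K\).
\end{lemma}

The last gradient may be large just after a long step. We therefore compare
with the shortest convex combination of recent gradients.

\begin{theorem}[Dissipation]
\label{thm:diss}
Let \(H\) be a convergent periodic method. There are integers \(n_0\ge K\ge1\)
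such that the following holds for every run from rest of length \(n\ge n_0\) on
every \(f\in\F\). If \(v\) is the point of least norm in the convex hull of
\(g_{n-K},\dots,g_n\), then
\begin{align}
 a_s-\norm v^2&\ge cD_s-CB_s\qquad(0\le s\le n),           \label{eq:K1}\\
 a_0-\norm v^2&\ge cD_0.                                   \label{eq:K2}
\end{align}
\end{theorem}

We first deduce Theorem~\ref{thm:main} from this statement.

\begin{proposition}[Energy transfer]
\label{prop:energy}
In the setting of Theorem~\ref{thm:diss}, there are \(T_0,\mu>0\), depending only
on \(H\), such that for \(T\ge T_0\), \(S=T+\tau_n\), and
\(W=\norm v^2+\mu B_n\),
\begin{equation}
 f_n+SW\le f_0+Ta_0.                                       \label{eq:G}
\end{equation}
If \(x_\star=0\) and \(f_\star=0\), then also
\begin{equation}
 \norm{x_n}^2+2Sf_n+S(S+1)W\le\Phi_T(x_0).                 \label{eq:E}
\end{equation}
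\end{proposition}

\begin{proof}
Sums over \(t\) and \(i\) run from \(0\) to \(n-1\). For \(T\ge1\) we have
\(T+t\le(T+i)(1+|t-i|)\). Therefore, for \(q=0,1,2\),
\begin{equation}
 (T+n)^qB_n+\sum_t(T+t)^qB_t\le C\sum_i(T+i)^q\delta_i.    \label{eq:weights}
\end{equation}
By \eqref{eq:L2}, \eqref{eq:K1}, and \eqref{eq:K2},
\begin{align*}
 f_0+Ta_0-f_n-S\norm v^2
 &\ge T(a_0-\norm v^2)+\sum_th_t(a_t-\norm v^2)-C\sum_tB_t\\
 &\ge\sum_i\bigl(c(T+i)-C\bigr)\delta_i .
\end{align*}
For large \(T_0\) and small \(\mu\), \eqref{eq:weights} bounds the last sum below
by \(\mu SB_n\). This proves \eqref{eq:G}.

For \eqref{eq:E}, put \(\lambda_j=\sum_{l=j}^{n-1}H_{lj}\), which is nonnegative by
\eqref{eq:sign}, and define
\[
 z_t=x_0-\sum_{0\le j<t}\lambda_jg_j,\qquad
 \Lambda_t=T+\sum_{0\le j<t}\lambda_j,\qquad S_t=T+\tau_t .
\]
Then \(z_n=x_n\) and \(\Lambda_n=S_n=S\). Moreover,
\[
 x_t-z_t=\sum_{0\le j<t}b_{tj}g_j,\qquad
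 b_{tj}=\sum_{l=t}^{n-1}H_{lj},
\]
where \(|b_{tj}|\le C\rho^{t-j}\) and \(\sum_jb_{tj}=\Lambda_t-S_t\). Using
\(2\ip{g_t}{x_t}\ge2f_t+a_t\) and \eqref{eq:L1}, we get
\[
 \norm{z_{t+1}}^2\le\norm{z_t}^2-2\lambda_tf_t
 +\lambda_t\bigl(\lambda_t-1+2(\Lambda_t-S_t)\bigr)a_t+CB_t.
\]
Add \(2\Lambda_{t+1}\) times \eqref{eq:L2} and sum over \(t\). The result is
\begin{equation}
 \norm{x_n}^2+2Sf_n\le\norm{x_0}^2+2Tf_0-\sum_tw_ta_t+C\sum_t(T+t)B_t,
                                                           \label{eq:summed}
\end{equation}
where
\[
 w_t=2\Lambda_{t+1}h_t-\lambda_t\bigl(\lambda_t-1+2(\Lambda_t-S_t)\bigr).
\]
This weight is the increment from \(t\) to \(t+1\) of
\(2\Lambda_tS_t-\Lambda_t^2+\Lambda_t\). Hence we have the exact identity
\[
 \sum_tw_t=S(S+1)-T(T+1).
\]
Also \(w_t=2h_tS_t+O(1)\), so \(c(T+t)\le w_t\le C(T+t)\) for large \(T_0\). Now
\eqref{eq:summed} and Theorem~\ref{thm:diss} give
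\begin{align*}
 &\Phi_T(x_0)-\norm{x_n}^2-2Sf_n-S(S+1)\norm v^2\\
 &\quad\ge T(T+1)(a_0-\norm v^2)+\sum_tw_t(a_t-\norm v^2)-C\sum_t(T+t)B_t\\
 &\quad\ge cT^2D_0+c\sum_t(T+t)D_t-C\sum_t(T+t)B_t\\
 &\quad\ge\sum_i\bigl(c(T+i)^2-C(T+i)\bigr)\delta_i .
\end{align*}
After increasing \(T_0\) and decreasing \(\mu\), this is at least
\(\mu S(S+1)B_n\), again by \eqref{eq:weights}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Normalize \(f_\star=0\), and \(x_\star=0\) when a minimizer is used. Let
\(x_0,\dots,x_n\) be the run of \(H\).

(a) Inequality \eqref{eq:L4} at \(x=0\) gives
\(2f_n\le2\ip v{x_n}-\norm v^2+CB_n\). Thus, once \(\mu S\ge C\),
\[
 2(S+1)f_n\le\norm{x_n}^2+S(S+1)\norm v^2+C(S+1)B_n
 \le\norm{x_n}^2+S(S+1)W .
\]
Together with \eqref{eq:E}, this shows that for large \(m_0\),
\begin{equation}
 (4S+2)f_n\le\Phi_T(x_0)\qquad(T\ge m_0,\ S=T+\tau_n).     \label{eq:gap}
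\end{equation}
Take \(T=m\). By \eqref{eq:unit2}, the warm-up gives \(\Phi_m(x_0)\le R^2\).

(b) Apply Lemma~\ref{lem:unit} to the cool-down \(y_0=x_n,\dots,y_{m'}=x\). By
\eqref{eq:unit1} and \eqref{eq:L4},
\[
 \frac12\sum_{k<m'}(q_k+q_{k+1})
 \le\sum_{k<m'}\ip v{\nabla f(y_k)}+CB_n
 \le\frac{m'}2\norm v^2+\frac12\sum_{k<m'}q_k+CB_n .
\]
Since \(q_k\) is nonincreasing, \(q_{m'}\le\norm v^2+2CB_n/m'\le W\) for large
\(m_0\). Inequalities \eqref{eq:unit2} and \eqref{eq:E} now give
\begin{equation}
 \Phi_{T+\tau_n+m'}(x)\le\Phi_T(x_0)\qquad(T\ge m_0).      \label{eq:transfer}
\end{equation}
Taking \(T=m\) proves the first inequality. The second follows because
\(\norm x^2\ge q_{m'}\) and \(2f(x)\ge q_{m'}\), so that
\(\Phi_S(x)\ge(S+1)^2q_{m'}\). For the third, \eqref{eq:unit1} and \eqref{eq:G}
give
\[
 f(y)\ge f_0+ma_0\ge f_n+(m+\tau_n)W\ge f(x)+Sq_{m'}
 \ge\bigl(S+\tfrac12\bigr)q_{m'}.
\]

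(c) Take \(T=m_0\) and \(x_0=y\). Then \(\Phi_T(x_0)\le(T+1)^2R^2\) and
\(a_0\le2f_0\). Inequality \eqref{eq:L4} at \(x=x_n\) gives
\(\norm{g_n-v}^2\le CB_n\), so \(a_n\le CW\). Since \(\tau_n\ge cn\), the three
bounds follow from \eqref{eq:gap}, \eqref{eq:E}, and \eqref{eq:G}.

For equality, let \(f(x)=x^2/2\) for \(|x|\le\nu\) and
\(f(x)=\nu|x|-\nu^2/2\) otherwise, and start at \(y=R\). If \(\nu\le R/(S+1)\),
the iterates decrease to \(R-S\nu\ge\nu\) and every gradient equals \(\nu\). The
choice \(\nu=R/(2S+1)\) gives equality in (a). The choice \(\nu=R/(S+1)\) gives
equality throughout (b).
\end{proof}

It remains to prove Theorem~\ref{thm:diss}.

\section{Tilted orbits}
\label{sec:tilted}

\subsection{A moving frame}

Let \(I\) be an interval of integers that is unbounded below or begins at a
multiple of \(p\). In statements about \(I\), we write
\(h_t=\sum_{j\in I,\,j\le t}H_{tj}\) and \(\tau_{t+1}-\tau_t=h_t\). These \(h_t\)
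lie between two positive constants, because they are row sums from rest or
limits of such sums.

\begin{definition}
A \emph{tilted orbit} on \(I\) consists of Hilbert space vectors
\(\xi_t,\gamma_t\) and real numbers \(\phi_t,\zeta_t\), for \(t\in I\), such that
\begin{align}
 \xi_{t+1}&=\xi_t-\sum_{j\in I,\,j\le t}H_{tj}\gamma_j,    \label{eq:T1}\\
 \phi_i&\ge\phi_j+\ip{\gamma_j}{\xi_i-\xi_j}
   +\tfrac12\norm{\gamma_i-\gamma_j}^2-(\tau_i-\tau_j)\zeta_j,  \label{eq:T2}
\end{align}
whenever the indices lie in \(I\). The series must converge absolutely. We put
\(e_t=\norm{\gamma_t}^2+2\zeta_t\).
\end{definition}

A run from rest is a tilted orbit with \(\zeta=0\). For any vector \(v\),
substitution shows that
\[
 \xi_t+\tau_tv,\qquad\gamma_t-v,\qquad\phi_t-\ip v{\xi_t},\qquad
 \zeta_t+\ip{\gamma_t-v}{v}
\]
is again a tilted orbit. We call this operation \emph{centering at \(v\)}. It
replaces \(e_t\) by \(e_t-\norm v^2\). In particular,
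\(\delta_t=\norm{\gamma_{t+1}-\gamma_t}^2+|e_{t+1}-e_t|\) is unchanged by
centering. We may also add a constant \(b\) to every \(\zeta_t\), provided we
subtract \(b\tau_t\) from \(\phi_t\).

\begin{lemma}[Inequalities between distant times]
\label{lem:far}
Every tilted orbit satisfies, for \(i,j\in I\) and \(s<l\) in \(I\),
\begin{align}
 (\tau_i-\tau_j)(\zeta_i-\zeta_j)
 &\le\ip{\gamma_i-\gamma_j}{\xi_i-\xi_j}-\norm{\gamma_i-\gamma_j}^2,
                                                           \label{eq:M}\\
 \sum_{t=s}^{l-1}h_t\Bigl(e_{t+1}-e_s+\tfrac12\norm{\gamma_{t+1}-\gamma_s}^2\Bigr)
 &\le C\sum_{t=s}^{l-1}\ \sum_{j\in I,\,j\le t}
       \rho^{t-j}\norm{\gamma_{j+1}-\gamma_j}^2 .          \label{eq:F}
\end{align}
\end{lemma}

\begin{proof}
Adding \eqref{eq:T2} for \((i,j)\) and \((j,i)\) gives \eqref{eq:M}. Next put
\[
 u_t=\xi_{t+1}-\xi_t+h_t\gamma_{t+1}
    =\sum_{j\in I,\,j\le t}H_{tj}(\gamma_{t+1}-\gamma_j).
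\]
Telescoping each difference and applying Cauchy--Schwarz gives
\(\norm{u_t}^2\le C\sum_j\rho^{t-j}\norm{\gamma_{j+1}-\gamma_j}^2\). Add
\eqref{eq:T2} for the pairs \((t,t+1)\), \(s\le t<l\), and for the pair \((l,s)\).
After dropping the squared norms, we obtain
\[
 0\le\sum_{t=s}^{l-1}\Bigl[\ip{\gamma_{t+1}-\gamma_s}{u_t}
 -\frac{h_t}2\bigl(e_{t+1}-e_s+\norm{\gamma_{t+1}-\gamma_s}^2\bigr)\Bigr].
\]
The inner product is at most
\(\frac{h_t}4\norm{\gamma_{t+1}-\gamma_s}^2+\norm{u_t}^2/h_t\). This proves
\eqref{eq:F}.
\end{proof}

\subsection{Limits}

The centering vector does not appear in \eqref{eq:T1}--\eqref{eq:T2}. We can
therefore take limits even when its norm tends to infinity.

\begin{lemma}[Compactness]
\label{lem:compact}
Let \(0\in I\), and consider a sequence of data
\((\xi^k,\gamma^k,\phi^k,\zeta^k)\). Suppose that, for any fixed indices and all
large \(k\), \eqref{eq:T1} holds exactly and \eqref{eq:T2} holds up to an error
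tending to zero. Suppose that \(\norm{\gamma^k_j}\) and \(|\zeta^k_j|\) are bounded
in \(k\) for each \(j\), and that \(\theta^{|j|}\norm{\gamma_j^k}\) is bounded
uniformly in \(k\) and \(j<0\). Then, along a subsequence, all
\(\ip{\gamma_i^k}{\gamma_j^k}\) and \(\zeta_j^k\) converge to the corresponding
quantities of a tilted orbit on \(I\).
\end{lemma}

\begin{proof}
Choose a diagonal subsequence. The limiting inner products form a positive
semidefinite kernel, so they are realized by vectors \(\gamma_j\) in a Hilbert
space. Define \(\xi\) by \eqref{eq:T1}. Since \(\rho<\theta\), the series converge
absolutely, and \(\ip{\gamma_j^k}{\xi_i^k-\xi_j^k}\) converges to
\(\ip{\gamma_j}{\xi_i-\xi_j}\) by dominated convergence. Inequality \eqref{eq:T2}
for \((i,0)\) and \((0,i)\) bounds \(\phi_i^k-\phi_0^k\). A further subsequence
supplies \(\phi\).
\end{proof}

\subsection{Two rigidity lemmas}

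Convergence of the method is used only in the next two lemmas.

\begin{lemma}[No stationary oscillation]
\label{lem:stationary}
Let \(H\) be convergent. Suppose a tilted orbit on \(\Z\) satisfies
\[
 \norm{\gamma_{i+p}-\gamma_{j+p}}=\norm{\gamma_i-\gamma_j},\qquad
 e_{i+p}-e_i=\sigma
\]
for all \(i,j\) and some \(\sigma\ge0\). Then \(\gamma\) is constant.
\end{lemma}

\begin{proof}
\emph{The sequence \(\gamma\) is bounded.}
Its increments have periodic norms, so the right side of \eqref{eq:F}, with
\(s=0\), is \(O(l)\). Since \(e_t=\sigma t/p+O(1)\), it follows that \(\sigma=0\)
and that \(r_k=\norm{\gamma_{kp}-\gamma_0}\) has bounded Ces\`aro means. Averaging
\(r_M\le r_k+r_{M-k}\) over \(0\le k\le M\) shows that \(r_M\), and hence
\(\gamma\), is bounded.

\emph{The defect \(\zeta\) can be removed.}
The map \(\gamma_i\mapsto\gamma_{i+p}\) extends to an affine isometry \(U\) of the
closed affine hull of the \(\gamma_i\). It fixes the center of the smallest ball
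containing them. The vector \(w=(\xi_0-\xi_p)/(\tau_p-\tau_0)\) is an affine
combination of the \(\gamma_i\), and periodicity of \(H\) gives
\[
 \frac{\xi_0-\xi_{Mp}}{\tau_{Mp}-\tau_0}=\frac1M\sum_{k<M}U^kw .
\]
By von Neumann's mean ergodic theorem, these averages converge to a fixed point
\(v\) of \(U\). Center the orbit at \(v\). Now \(\norm{\xi_t}=o(t)\) as
\(t\to+\infty\), and \(\ip{\gamma_i}{\gamma_j}\) is invariant under shifting both
indices by \(p\). As \(e\) is periodic, so is \(\zeta\). Divide \eqref{eq:M} by
\(\tau_i-\tau_j\) and let \(i\to+\infty\) in a fixed residue class. This gives
\(\zeta_i\le\zeta_j\) for every pair of residues. Thus \(\zeta\) is constant, and
we may take \(\zeta=0\).

\emph{The orbit is a run on a function bounded below.}
Inequality \eqref{eq:T2} now bounds \(|\phi_i-\phi_j|\) by a constant times
\(\norm{\xi_i-\xi_j}\). Hence \(\phi_t=o(t)\), and for each \(i\) the averages
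\[
 \frac1M\sum_{k<M}(\phi_{i+kp}-\phi_{kp})
\]
are bounded in \(M\). They satisfy \eqref{eq:T2} in place of \(\phi_i\), since its
other terms are shift-invariant. Any subsequential limit is periodic in \(i\),
because \((\phi_{i+Mp}-\phi_i)/M\to0\). With these periodic values,
Lemma~\ref{lem:interp} yields a function in \(\F\) that is bounded below. The
sequence \((\xi_t)_{t\ge0}\) is a run on it, with bounded memory
\((\gamma_j)_{j<0}\). Its gradient norms are periodic and tend to zero, so the
centered sequence \(\gamma\) vanishes.
\end{proof}

\begin{lemma}[No oscillation growing from zero]
\label{lem:ancient}
Let \(H\) be convergent. If a tilted orbit on \((-\infty,n]\) has
\(\zeta_t\ge0\) for all \(t\) and \(\sum_te_t<\infty\), then \(\gamma=0\) and
\(\zeta=0\).
\end{lemma}

\begin{proof}
Both \(\gamma_t\) and \(\xi_{t+1}-\xi_t\) are square summable. Hence
\(\norm{\xi_j}=O(\sqrt{|j|})\) and \(\zeta_j\to0\) as \(j\to-\infty\). Dividing
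\eqref{eq:M} by \(\tau_i-\tau_j\) and letting \(j\to-\infty\) gives
\(\zeta_i\le0\). Thus \(\zeta=0\).

Each increment \(\phi_{t+1}-\phi_t\) lies between
\(\ip{\gamma_t}{\xi_{t+1}-\xi_t}\) and \(\ip{\gamma_{t+1}}{\xi_{t+1}-\xi_t}\). The
increments are therefore summable, and we normalize \(\phi_j\to0\) as
\(j\to-\infty\). Square summability gives a sequence \(j\to-\infty\) with
\(|j|\norm{\gamma_j}^2\to0\). Along it, \eqref{eq:T2} yields
\(\phi_i\ge\frac12\norm{\gamma_i}^2\). By Lemma~\ref{lem:interp}, the data come
from a nonnegative \(f\in\F\).

Choose multiples \(s_k\le n\) of \(p\), tending to \(-\infty\), such that
\[
 \sum_k\Bigl(\phi_{s_k}+\sup_{j\le s_k}\norm{\gamma_j}^2\Bigr)<\infty .
\]
On square-summable sequences \(w=(w_k)\), the function
\(F(w)=\sum_kf(\xi_{s_k}+w_k)\) is finite, convex, \(1\)-smooth, and nonnegative.
Run \(H\) on \(F\) from \(w=0\), with the bounded memory
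\(g_j=(\gamma_{s_k+j})_k\) for \(j<0\). Component \(k\) follows the given orbit
from time \(s_k\) to time \(n\). So, for any fixed \(i\le n\) and all large \(k\),
the gradient at time \(i-s_k\) has norm at least \(\norm{\gamma_i}\). Convergence
forces \(\gamma_i=0\).
\end{proof}

\section{Proof of the dissipation inequalities}
\label{sec:dissipation}

Throughout this section, \(H\) is convergent and all runs are from rest. We treat
the interior, the end, and the beginning of a run in turn. Replacing \(f\) by
\(r^2f(\cdot/r)\) and \(x_0\) by \(rx_0\) multiplies all \(a_t\) and \(\delta_t\) by
\(r^2\). We use this to normalize counterexamples.

\subsection{The interior}

\begin{lemma}
\label{lem:interior}
For every run and all \(0\le s\le t\le n\),
\[
 a_s-a_t\ge c\sum_{s\le l<t}\delta_l-C(B_s+B_t).
\]
\end{lemma}

\begin{proof}
Otherwise, for each \(k\) there is a counterexample with \(c=1/k\) and
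\(C=k\theta^{-k}\). The sum \(\sum_{s\le l<t}\delta_l\) is at least \(|a_s-a_t|\),
so it is positive in a counterexample. Normalize it to \(1\). Then
\begin{equation}
 a_s-a_t<\frac1k,\qquad B_s+B_t\le\frac{2\theta^k}{k}.      \label{eq:bad}
\end{equation}
Consequently, for each fixed \(\ell\),
\begin{equation}
 \sum_{|l-s|\le k+\ell}\delta_l+\sum_{|l-t|\le k+\ell}\delta_l
 \longrightarrow0\qquad(k\to\infty).                       \label{eq:edges}
\end{equation}

A fixed share of the variation comes from the vector increments. Indeed,
\eqref{eq:F} for one step of the run bounds \((a_{l+1}-a_l)^+\) by
\(C\sum_{0\le j\le l}\rho^{l-j}\norm{g_{j+1}-g_j}^2\). Using \(|x|=2x^+-x\), we get
\[
 1\le a_s-a_t+CB_s+C\sum_{s\le l<t}\norm{g_{l+1}-g_l}^2 .
\]
By \eqref{eq:bad}, the last sum stays bounded away from zero.

Let \(J\) be the set of multiples of \(p\) in \([s+k,t-k]\). It is nonempty for
large \(k\) by \eqref{eq:edges}. For each \(m\in J\), center the run at \(g_m\) and
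shift time \(m\) to time \(0\). This copy has
\[
 \gamma_i^{(m)}=g_{m+i}-g_m,\qquad e_i^{(m)}=a_{m+i}-a_m .
\]
Set both quantities to zero when \(m+i<0\). Form the orthogonal direct sum over
\(m\in J\) of the vectors \(\xi^{(m)},\gamma^{(m)}\), and add the scalars
\(\phi^{(m)},\zeta^{(m)}\). For \(i\le k\), Cauchy--Schwarz gives
\[
 \sum_{m\in J}\bigl(\norm{\gamma_i^{(m)}}^2+|e_i^{(m)}|\bigr)
 \le i^2\sum_{s-|i|\le l<t}\delta_l
 \le i^2\bigl(1+2\theta^{-|i|}\bigr).
\]
The summed data satisfy \eqref{eq:T1} for \(I=\Z\) at any fixed time, for large
\(k\). Since \(m\ge k\), the row sums of each copy differ from those for \(\Z\) by
\(O(\rho^k)\) at any fixed time. The last display bounds
\(\sum_m|\zeta_j^{(m)}|\), so the error in \eqref{eq:T2} tends to zero.
Lemma~\ref{lem:compact} gives a limiting tilted orbit on \(\Z\).

Before the limit, the sums over \(J\) telescope. By \eqref{eq:edges}, for fixed
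\(i,j\),
\begin{align*}
 \norm{\gamma_{i+p}-\gamma_{j+p}}^2&=\norm{\gamma_i-\gamma_j}^2+o(1),\\
 e_{i+p}-e_i&=a_t-a_s+o(1),\\
 \sum_{i=0}^{p-1}\norm{\gamma_{i+1}-\gamma_i}^2
 &=\sum_{s\le l<t}\norm{g_{l+1}-g_l}^2+o(1).
\end{align*}
The first two relations and \eqref{eq:bad} show that the limit meets the
hypotheses of Lemma~\ref{lem:stationary}. The third shows that its \(\gamma\) is
not constant. This is a contradiction.
\end{proof}

\subsection{The end of the run}

\begin{lemma}
\label{lem:terminal}
For each \(\varepsilon>0\) there is \(K_0\) with the following property. If
\(n\ge K\ge K_0\) and \(v\) is the point of least norm in the convex hull of
\(g_{n-K},\dots,g_n\), then
\[
 B_n\le\varepsilon\Bigl(B_{n-K}+\sum_{t=n-K}^n(a_t-\norm v^2)\Bigr).
\]
\end{lemma}

\begin{proof}
Suppose there are counterexamples with \(K\to\infty\). Normalize \(B_n=1\) and
center each run at its \(v\). The optimality condition for \(v\) gives
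\(\zeta_t=\ip{g_t-v}{v}\ge0\) for \(n-K\le t\le n\). Also
\[
 B_{n-K}+\sum_{t=n-K}^ne_t<1/\varepsilon .
\]
In particular \(\norm{\gamma_n}^2\le1/\varepsilon\). Since
\(\delta_l\le\theta^{-(n-l)}\), the quantities \(\theta^{n-j}\norm{\gamma_j}\) are
uniformly bounded for \(0\le j\le n\).

Pass to a subsequence on which \(n\) has a fixed residue \(n_*\in[0,p)\). Shift
time \(n\) to \(n_*\), and extend \(\gamma\) by zero before the start of the run.
The row sums converge to those for \((-\infty,n_*]\). Lemma~\ref{lem:compact}
gives a tilted orbit on that interval with \(\zeta\ge0\) and
\(\sum e_t\le1/\varepsilon\). By Lemma~\ref{lem:ancient}, its \(\gamma\) and
\(\zeta\) vanish. Hence \(\delta_{n-\ell}\to0\) for every fixed \(\ell\).

For \(n-K\le l<n\) we have \(\delta_l\le3(e_l+e_{l+1})\le3/\varepsilon\). So these
indices contribute \(o(1)\) to \(B_n\), by dominated convergence. Earlier indices
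contribute at most \(\theta^KB_{n-K}\to0\). This contradicts \(B_n=1\).
\end{proof}

\begin{proof}[Proof of \eqref{eq:K1} for all \(n\ge K\)]
Let \(K\ge K_0(\varepsilon)\), and first suppose \(s\le n-K\). Sum
Lemma~\ref{lem:interior} over \(t=n-K,\dots,n\), and add
\[
 \sum_{t=n-K}^n(a_t-\norm v^2)\ge B_n/\varepsilon-B_{n-K}.
\]
Bounding the terms \(B_t\) with negative sign by \eqref{eq:L3}, we obtain
\[
 (K+1)(a_s-\norm v^2)\ge
 \sum_{l=s}^{n-1}\Bigl[c_1\min\{K+1,n-l\}+\frac{\theta^{n-l}}{\varepsilon}-C_1\Bigr]
 \delta_l-C_1(K+1)B_s ,
\]
where \(c_1,C_1>0\) do not depend on \(K\) or \(\varepsilon\). Choose an integer
\(\ell\ge(C_1+1)/c_1\), then \(\varepsilon=\theta^\ell/(C_1+1)\), and finally
\(K\ge\max\{\ell,K_0(\varepsilon)\}\). The bracket is at least \(1\): use its first
term if \(n-l\ge\ell\) and its second term otherwise. Dividing by \(K+1\) proves
\eqref{eq:K1} in this range.

If \(s>n-K\), then \(a_s\ge\norm v^2\) and \(D_s\le\theta^{-K}B_s\). So
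\eqref{eq:K1} holds after increasing \(C\).
\end{proof}

\subsection{The beginning of the run}

\begin{proof}[Proof of \eqref{eq:K2}]
Keep \(K\) fixed. If \(D_0=0\), all gradients equal \(v\) and there is nothing to
prove. If \eqref{eq:K2} fails for every choice of \(c\) and \(n_0\), there are runs
with
\[
 n\to\infty,\qquad D_0=1,\qquad a_0-\norm v^2\le o(1).
\]
Center them at \(g_0\). Then \(\norm{\gamma_t}^2\le t\) and \(|e_t|\le1\), so
Lemma~\ref{lem:compact} gives a tilted orbit on \([0,\infty)\) with
\(\gamma_0=0\) and \(\zeta_0=0\). The quantities \(\delta_t,B_t,D_t\) converge, and
we keep the same names for their limits. They satisfy
\[
 D_t=1-\sum_{l<t}\delta_l\ge0,\qquad\sum_tB_t<\infty .
\]
Passing to the limit in \eqref{eq:K1} gives \(e_t+CB_t\ge cD_t\ge0\).

The right side of \eqref{eq:F}, with \(s=0\), is bounded independently of \(l\).
Therefore the three nonnegative sequences \(e_t+CB_t\), \(\norm{\gamma_t}^2\), and
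\(D_t\) are summable. In particular \(D_t\to0\), which means
\begin{equation}
 \sum_t\delta_t=1.                                         \label{eq:mass}
\end{equation}
We also get \(\zeta_t\to0\) and \(\norm{\xi_t}=O(\sqrt t)\). Dividing \eqref{eq:M}
by \(\tau_i-\tau_j\) and letting \(i\to\infty\) shows that \(\zeta_j\ge0\) for
every \(j\).

Now suppose that \(\gamma_j\) and \(\zeta_j\) vanish for all \(j\le t\), as they do
for \(t=0\). Then \(\xi_{t+1}=\xi_t\), and \eqref{eq:M} gives
\[
 h_t\zeta_{t+1}\le-\norm{\gamma_{t+1}}^2 .
\]
So \(\gamma_{t+1}\) and \(\zeta_{t+1}\) vanish too. By induction every \(\delta_t\)
is zero, contradicting \eqref{eq:mass}.
\end{proof}

This completes the proofs of Theorems~\ref{thm:diss} and~\ref{thm:main}.

\section{Consequences and equivalent formulations}
\label{sec:consequences}

\subsection{Cyclic stepsizes}

For gradient descent with positive cyclic steps, the gradient cannot converge
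arbitrarily slowly on the whole class. Moreover, convergence always has a
finite-horizon proof.

\begin{corollary}
\label{cor:cyclic}
For gradient descent with a repeated pattern \(h\in(0,\infty)^p\), the following
are equivalent.
\begin{enumerate}[(i)]
\item The method is convergent.
\item There are \(C,n_0\) such that \(\norm{g_n}^2\le C(f_0-f_\star)/n\) for all
\(n\ge n_0\) and all runs on functions in \(\F\) that are bounded below.
\item There are \(M\ge0\) and a positive multiple \(n\) of \(p\) such that every run
on every \(f\in\F\) satisfies
\[
 f_n+M\norm{g_n}^2\le f_0+(M-1)\norm{g_0}^2 .
\]
\end{enumerate}
The set of such patterns is open in \((0,\infty)^p\).
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main}(c) gives (i)\(\Rightarrow\)(ii). The converse is immediate,
since gradient descent has no memory. Under (i), \eqref{eq:G} and \(a_n\le CW\)
give \(f_n+cna_n\le f_0+T_0a_0\). This is (iii) for \(M=T_0+1\) and large \(n\).
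Under (iii), summing over blocks gives \(\sum_ka_{kn}<\infty\) whenever \(f\) is
bounded below. Since \(\norm{g_{t+1}}\le(1+h_t)\norm{g_t}\), (i) follows.

For openness, fix \(n\) and \(M\) from (iii), and change each step by at most
\(\varepsilon\le1\). By induction on \(t\le n\), both trajectories have gradients
of norm \(O(\norm{g_0})\) and stay within \(O(\varepsilon\norm{g_0})\) of each
other, uniformly in \(f\). The left side of (iii) therefore changes by
\(O(\varepsilon a_0)\). For small \(\varepsilon\), the inequality survives with
\(M-\frac12\) in place of \(M-1\), and the same summation proves convergence.
\end{proof}

For fixed \(n\) and \(M\), condition (iii) is a finite semidefinite performance
estimation problem \cite{THG}. One such certificate thus proves the exact rates
of Theorem~\ref{thm:main} for all large horizons, and every convergent pattern
satisfies an inequality of this form.

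\subsection{The heavy-ball method}

\begin{corollary}
Let \(0\le\beta<1\) and \(0<\alpha<2(1-\beta)\). There are \(m_0,n_0\), depending
only on \(\alpha,\beta\), with the following property. Take \(m\ge m_0\) gradient
steps of size \(1/L\) to reach \(x_0\), set \(x_{-1}=x_0\), and iterate
\[
 x_{t+1}=x_t-\frac\alpha L\nabla f(x_t)+\beta(x_t-x_{t-1}).
\]
For every \(n\ge n_0\), the worst-case value of \(f(x_n)-f_\star\), over
\(L\)-smooth convex functions and initial distances at most \(R\), is
\[
 \frac{LR^2}{4S+2},\qquad
 S=m+\frac{\alpha}{1-\beta}\Bigl(n-\frac{\beta(1-\beta^n)}{1-\beta}\Bigr).
\]
The same holds for every other \(\alpha>0\) for which the method is convergent.
\end{corollary}

\begin{proof}
Take \(L=1\). The row sums are \(h_t=\alpha(1-\beta^{t+1})/(1-\beta)\), which gives
\(S\). Convergence in the stated range is classical; we recall the argument. The
displacement \(d_t=x_{t+1}-x_t\) obeys \(d_t=\beta d_{t-1}-\alpha g_t\) for
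\(t\ge1\), whatever the initial memory. Smoothness gives
\[
 f_{t+1}+\frac\beta{2\alpha}\norm{d_t}^2
 \le f_t+\frac\beta{2\alpha}\norm{d_{t-1}}^2
 -\Bigl(\frac{1-\beta}\alpha-\frac12\Bigr)\norm{d_t}^2 .
\]
If \(f\) is bounded below, then \(d_t\to0\) and hence \(g_t\to0\). Apply
Theorem~\ref{thm:main}(a).
\end{proof}

\subsection{Composition}

Apart from the last inequality in Theorem~\ref{thm:main}(b), the proof uses the
warm-up only through \(\Phi_m(x_0)\le R^2\). For those conclusions, it can be
replaced by any \(s\)-composable schedule with stepsize sum at least \(m_0\). One
choice is \(k\) constant steps \(1+r\) with \(r^k(1+k(1+r))=1\), which Zhao
\cite{Zhao} proved to be \(s\)-composable for every \(k\).

Inequality \eqref{eq:transfer} can also be chained. One may switch among
finitely many convergent periodic methods, running each from rest for a
sufficiently long block followed by its cool-down. After a single sufficiently
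long warm-up, \(\Phi_S(x)\le R^2\) holds at the end of every such block.

\begin{remark}
The definition of \(s\)-composability also requires the product identity
\(\eta=\prod_i(h_i-1)\), which makes the quadratic a worst case. We prove the
terminal inequality with \(\eta=1/(1+S)\) and do not assert that identity.
\end{remark}

\section{Conclusion}

Under the sign conditions \eqref{eq:sign}, a convergent periodic method has an
exact long-horizon worst case that, after a warm-up, depends only on its total
stepsize. The order of the steps and the form of the memory affect whether the
method converges and how long the warm-up and horizon must be.

The argument gives no explicit values for \(m_0\) and \(n_0\). It therefore does
not replace certificates such as those of \cite{Kim,Zhao}, which treat
unmodified schedules at every horizon. It would be useful to bound these
thresholds in terms of the inequality in Corollary~\ref{cor:cyclic}(iii), and to
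decide what remains true for nonperiodic methods.

\section{Disclosure}

This manuscript, including its proofs, was produced by an AI system. No
numerical computation is used in the arguments. It has not been refereed.

\begin{thebibliography}{99}

\bibitem{AP} J.~M. Altschuler and P.~A. Parrilo.
Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex
optimization. \emph{Mathematical Programming}, 2025.

\bibitem{DT} Y.~Drori and M.~Teboulle.
Performance of first-order methods for smooth convex minimization: a novel
approach. \emph{Mathematical Programming}, 145:451--482, 2014.

\bibitem{GFJ} E.~Ghadimi, H.~R. Feyzmahdavian, and M.~Johansson.
Global convergence of the heavy-ball method for convex optimization.
\emph{European Control Conference}, 2015.

\bibitem{GTD} B.~Goujaud, A.~Taylor, and A.~Dieuleveut.
Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

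\bibitem{Grimmer} B.~Grimmer.
Provably faster gradient descent via long steps.
\emph{SIAM Journal on Optimization}, 2024.

\bibitem{GSW} B.~Grimmer, K.~Shu, and A.~L. Wang.
Composing optimized stepsize schedules for gradient descent. arXiv:2410.16249.

\bibitem{KS} A.~Kharitenko and C.~W. Scherer.
On the exactness of a stability test for discrete-time Lur'e systems with
slope-restricted nonlinearities.
\emph{IEEE Transactions on Automatic Control}, 2024.

\bibitem{Kim} J.~Kim.
A proof of the exact convergence rate of gradient descent. arXiv:2412.04427.

\bibitem{MT} A.~Megretski and S.~Treil.
Power distribution inequalities in optimization and robustness of uncertain
systems. \emph{Journal of Mathematical Systems, Estimation, and Control}, 1993.

\bibitem{RGP} T.~Rotaru, F.~Glineur, and P.~Patrinos.
Exact worst-case convergence rates of gradient descent: a complete analysis for
all constant stepsizes over nonconvex and convex functions. arXiv:2406.17506.

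\bibitem{Sun} T.~Sun, P.~Yin, D.~Li, C.~Huang, L.~Guan, and H.~Jiang.
Non-ergodic convergence analysis of heavy-ball algorithms. \emph{AAAI}, 2019.

\bibitem{TB} A.~Taylor and F.~Bach.
Stochastic first-order methods: non-asymptotic and computer-aided analyses via
potential functions. \emph{Conference on Learning Theory}, 2019.

\bibitem{THG} A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur.
Smooth strongly convex interpolation and exact worst-case performance of
first-order methods. \emph{Mathematical Programming}, 161:307--345, 2017.

\bibitem{TPE} \emph{Terminal and periodic extrapolation in gradient descent}.
arXiv:2612.21818, 2026.

\bibitem{ZJ} Z.~Zhang and R.~Jiang.
Accelerated gradient descent by concatenation of stepsize schedules.
arXiv:2410.12395.

\bibitem{Zhao} J.~Zhao.
Constant steps are \(s\)-composable: An exact interpolation certificate for
gradient descent. arXiv:2609.11784, 2026.

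\end{thebibliography}

\appendix
\section{Local estimates and boundary examples}

\subsection{Proof of Lemma~\ref{lem:local}}
\label{app:local}

We have \(2\ip{g_i}{g_j}=a_i+a_j-\norm{g_i-g_j}^2\). If \(i\) and \(j\) are within
distance \(\ell\) of \(t\), telescoping and Cauchy--Schwarz give
\[
 |\ip{g_i}{g_j}-a_t|\le(\ell+1)\sum_{|l-t|\le\ell}\delta_l
 \le(\ell+1)\theta^{-\ell}B_t .
\]
Suppose \(|i-t|\le K\), and take \(\ell=K+t-j\). Since \(\rho<\theta\), summing over
\(j\) yields
\[
 \sum_{j=0}^t\rho^{t-j}|\ip{g_i}{g_j}-a_t|\le C_KB_t .
\]
The case \(i=t\) is \eqref{eq:L1}. It also follows that
\begin{equation}
 |\ip{g_i}{x_{t+1}-x_t}+h_ta_t|\le C_KB_t\qquad(|i-t|\le K). \label{eq:A}
\end{equation}
By convexity, \(f_{t+1}-f_t\le\ip{g_{t+1}}{x_{t+1}-x_t}\). So \eqref{eq:A} proves
\eqref{eq:L2}.

In \(\sum_{t\ge s}B_t\), the coefficient of \(\delta_l\) is at most
\(2/(1-\theta)\) if \(l\ge s\), and at most \(\theta^{s-l}/(1-\theta)\) if
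\(l<s\). This proves \eqref{eq:L3}.

Finally, let \(n-K\le j\le n\). Apply \eqref{eq:A} with \(i=n\) and \(i=j\),
subtract, and sum over \(j\le t<n\). Since \(B_t\le\theta^{-K}B_n\) in this range,
\[
 f_n-f_j-\ip{g_j}{x_n-x_j}\le\ip{g_n-g_j}{x_n-x_j}\le C_KB_n .
\]
Combining this with \eqref{eq:interp} for the points \(x\) and \(x_j\) proves
\eqref{eq:L4} for \(v=g_j\). The right side of \eqref{eq:L4} is convex in \(v\), so
the inequality extends to convex combinations.

\subsection{The added steps are needed}
\label{app:examples}

Consider the pattern \((3,1,1,1,1,1)\), and put \(z=x_0-g_0\). The usual bound for
five unit steps, with comparison point \(z\), gives
\[
 f_6\le f(z)+\frac{\norm{x_1-z}^2}{10}
 \le f_0-\frac{a_0}2+\frac{4a_0}{10}=f_0-\frac{a_0}{10}.
\]
Hence the pattern is convergent.

\emph{Without a warm-up, Theorem~\ref{thm:main}(a) fails at every horizon.}
Let \(n\ge1\), \(S=\tau_n\), and \(\nu=2/(2S-5)\). Take \(f(x)=x^2/2\) for
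\(x\ge-\nu\), continued along its tangent line for \(x<-\nu\). From \(x_0=1\) we
reach \(x_1=-2\), and all later gradients up to time \(n\) equal \(-\nu\). The
final gap is
\[
 \frac{2}{2S-5}>\frac1{4S+2}.
\]

\emph{Without a cool-down, Theorem~\ref{thm:main}(b) fails after every long
step, however long the warm-up.}
Suppose the last step has size \(3\) and the total stepsize is \(S\). Put
\(\nu=R/(S-2)\), and take \(f(x)=x^2/2\) for \(x\le\nu\), continued along its
tangent line for \(x>\nu\). Starting from \(R\), the last two iterates are \(\nu\)
and \(-2\nu\). The final gradient norm is \(2R/(S-2)\), which exceeds
\(R/(S+1)\).

\end{document}
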